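\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\qhat}{\widehat{\mathbf{q}}}
\newcommand{\qstar}{\mathbf{q}^{\ast}}
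\newcommand{\ellbf}{\bm{\ell}}
\newcommand{\pibf}{\bm{\pi}}
\newcommand{\xibf}{\bm{\xi}}
\newcommand{\etabf}{\bm{\eta}}
\newcommand{\thetabf}{\bm{\theta}}
\newcommand{\simplex}{\triangle^N}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\nc}[1]{\|#1\|_{\Ccal}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\iu}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The price of misspecification for proper losses is a cube root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic estimator is usually trained with one loss and then reused for many downstream tasks.
Surrogate regret bounds justify this practice when the model can make the surrogate regret small.
Suppose only that the model contains a forecaster whose downstream regret is at most~$\delta$ on all tasks of interest.
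How well does the minimizer of the loss perform, and which loss is best?
First, for $N$ labels and tasks generated by $M$ cost vectors, we show that the optimal worst-case guarantee is
\[
  \min\bigl\{1,\ (\delta\ln N)^{1/3},\ (\delta^2\ln N\ln M)^{1/4}\bigr\}
\]
up to absolute constants, once $N$ and $M$ exceed a fixed polynomial in $1/\delta$.
An explicit proper loss attains this rate, and no loss, proper or not, improves it.
Second, we determine the optimal guarantee in the $p$-norm for every $p\in(1,\infty]$.
Its dimension-free order is attained by the Tsallis loss with exponent $3-2/p$.
For $p>2$, this loss has a strictly better order than any family of losses that are bounded and strongly proper uniformly in~$N$.
\end{abstract}

\section{Introduction}
A loss for probabilistic prediction is \emph{proper} when reporting the true probability vector minimizes its expectation \cite{Savage,Gneiting}.
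The log loss and the Brier score are the standard examples.
One reason for their popularity is that a single trained estimator can serve many decision makers, each of whom plugs it into a different downstream task.

Surrogate regret bounds make this reuse quantitative.
They control a norm of $\qbf-\qhat$, and with it the downstream regrets, by the excess risk $R(\qbf,\qhat)$ of an estimate $\qhat$ over the truth $\qbf$ \cite{Agarwal,Bao}.
Bao and Takatsu \cite{BT} expressed such bounds in the $p$-norm through moduli of convexity and showed, for a broad class of proper losses, that their order is at best $1/2$.
Every strongly proper loss reaches that order.
By this criterion all strongly proper losses are equally good, and nothing is gained by looking beyond them.

These bounds are informative only if the model can make $R$ small.
A restricted model may be very good for the tasks at hand and still have a large surrogate regret, because the loss also charges for errors that no task cares about.
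Minimizing the loss may then sacrifice the tasks to repair those errors.
It is well known that the choice of a proper loss matters in this situation \cite{Buja,Patton}.
Error amplification has been demonstrated for the log loss and next-token prediction \cite{Rohatgi,Aiyer}, and for a betting loss in regression \cite{Li}.
In $\mathcal H$-consistency bounds \cite{Awasthi}, the restriction of the model enters through minimizability gaps, which depend on the surrogate itself.
To our knowledge, the best order of guarantee that \emph{any} loss can offer to a family of tasks on a large label set has not been determined.

In this article, we study guarantees of the form
\begin{equation}\label{eq:goal}
  \Err[\qhat]\le\Phi\bigl(\Err[\qstar]\bigr),
\end{equation}
where $\qhat$ minimizes the risk over an arbitrary model, $\qstar$ is any member of that model, and $\Err$ measures the largest regret over the tasks.
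Both sides refer to the tasks only, so different losses can be compared without any normalization.

Our first main result (Theorem~\ref{thm:main}) determines the best $\Phi$ over all losses, in the worst case over families of tasks.
The order is $1/3$, and the number of labels enters only through its logarithm.
The order improves to $1/2$ when the number of cost vectors is polynomial in the number of labels, and we obtain the entire transition between the two regimes.
An optimal loss fits a Gibbs distribution to the forecast and applies the log loss to the fit.

Our second main result (Theorem~\ref{thm:pnorm}) solves the same problem for the $p$-norm, the setting of \cite{BT}.
With $\alpha=3-2/p$, the best order that is uniform in the number of labels is $\min\{\alpha/2,2/\alpha\}$, and the Tsallis loss with exponent $\alpha$ attains it.
For the $\infty$-norm, the cubic loss has order $2/3$, the Brier score has order $1/2$, and the log loss gives no guarantee.
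Whether a strictly but not strongly proper loss can ever be preferable is a question that \cite{BT} answered negatively for surrogate regret bounds.
Under misspecification, the answer is affirmative.

\subsection{Organization}
\begin{itemize}
  \item \S\ref{sec:background} and \S\ref{sec:setup} collect the tools and define the rate function $\Phi$ in \eqref{eq:goal}.
  \item \S\ref{sec:modulus} shows that, for each family of tasks, moduli of convexity determine the tolerable misspecification up to a polynomial (Theorem~\ref{thm:modulus}).
  \item \S\ref{sec:order} proves the first main result. The upper bound assembles classical tools. The lower bound rests on pairs of forecasts that tie under every loss (Lemma~\ref{lem:tie}).
  \item \S\ref{sec:examples} proves the second main result and compares familiar losses.
\end{itemize}

\section{Background}\label{sec:background}
\subsection{Notation}
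Let $N\ge2$ and $[N]=\{1,\dots,N\}$.
We write $\simplex$ for the probability simplex in $\Rbb^N$, $\ebf_y$ for the standard basis vectors, and $p^\ast$ for the H\"older conjugate of $p$.
We adopt $0\cdot\infty=0$.
The symbol $\lesssim$ hides an absolute constant.
Pinsker's inequality reads $\KL(\qbf\|\qbf')\ge\frac12\|\qbf-\qbf'\|_1^2$.

\subsection{Convex analysis}
Fix a seminorm $\|\cdot\|$ and a convex function $f:\simplex\to\Rbb$.
As in \cite{BT}, the midpoint Jensen gap and the \emph{modulus of convexity} of $f$ are
\[
  J_f(\qbf,\qbf')=\frac{f(\qbf)+f(\qbf')}2-f\Bigl(\frac{\qbf+\qbf'}2\Bigr),
  \qquad
  \omega_f(r)=\inf\{J_f(\qbf,\qbf') : \|\qbf-\qbf'\|\ge r\},
\]
with $\inf\emptyset=\infty$.
Five equally spaced points $\qbf^0,\dots,\qbf^4$ on a segment satisfy
$J_f(\qbf^0,\qbf^4)=J_f(\qbf^0,\qbf^2)+2J_f(\qbf^1,\qbf^3)+J_f(\qbf^2,\qbf^4)$.
Hence $\omega_f(2r)\ge4\omega_f(r)$.
Since $\omega_f$ is non-decreasing, we obtain the classical growth estimate (cf.\ \cite{Zalinescu})
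\begin{equation}\label{eq:growth}
  \omega_f(s)\ge\Bigl(\frac{s}{2r}\Bigr)^2\omega_f(r)\qquad\text{for }s\ge r>0.
\end{equation}

\section{Proper losses, downstream tasks, and misspecification}\label{sec:setup}
\subsection{Proper losses}
A \emph{loss} is a Borel map $\ellbf:\simplex\to[0,\infty]^N$.
Its conditional risk and conditional Bayes risk are
$L(\qbf,\qhat)=\inpr{\qbf}{\ellbf(\qhat)}$ and $\underline L(\qbf)=\inf_{\qhat}L(\qbf,\qhat)$.
The loss is \emph{proper} if $L(\qbf,\qbf)=\underline L(\qbf)$ for all $\qbf$.
For a bounded proper loss, the \emph{surrogate regret} $R(\qbf,\qhat)=L(\qbf,\qhat)-L(\qbf,\qbf)\ge0$ satisfies
\begin{equation}\label{eq:sym}
  R(\qbf,\qhat)+R(\qhat,\qbf)=\inpr{\qbf-\qhat}{\ellbf(\qhat)-\ellbf(\qbf)}.
\end{equation}
Such a loss is \emph{$\kappa$-strongly proper}, for $\kappa>0$, if $R(\qbf,\qhat)\ge\frac\kappa2\|\qbf-\qhat\|_2^2$ always holds.

Let $f$ be a convex function with a bounded Borel selection $\nabla f$ of subgradients on $\simplex$.
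For a sufficiently large constant $a$, the Savage representation \cite{Savage}
\[
  \ell_y(\qhat)=a-f(\qhat)-\inpr{\nabla f(\qhat)}{\ebf_y-\qhat}
\]
defines a bounded proper loss, which we call the loss \emph{generated} by $f$.
Its regret is the Bregman divergence of $f$.
As observed in \cite{Bao,BT}, the subgradient inequality at the midpoint gives
\begin{equation}\label{eq:bregman}
  R(\qbf,\qhat)=f(\qbf)-f(\qhat)-\inpr{\nabla f(\qhat)}{\qbf-\qhat}\ge2J_f(\qbf,\qhat).
\end{equation}

\subsection{Downstream tasks}
A family of tasks is specified by a nonempty set $\Ccal\subseteq[-1,1]^N$ of \emph{cost vectors}.
Put
\[
  \nc{\vbf}=\sup_{\cbf\in\Ccal}|\inpr{\cbf}{\vbf}|\le\|\vbf\|_1.
\]
For $\cbf\in\Ccal$ and $t\in\Rbb$, consider the task of choosing between the label-dependent cost $c_y$ and the fixed cost $t$.
A decision maker who trusts $\qhat$ errs only if $t$ lies between $\inpr\cbf\qbf$ and $\inpr\cbf\qhat$, and then loses $|\inpr\cbf\qbf-t|$.
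Thus $\nc{\qbf-\qhat}$ is exactly the supremum of the plug-in regret over these tasks.
More generally, every decision problem whose actions have costs in $\Ccal$ has plug-in regret at most $2\nc{\qbf-\qhat}$.
The $p$-norm arises when $\Ccal$ is the unit ball of the $p^\ast$-norm.

\subsection{Misspecification}
Let $X$ be a random input in a space $\Xcal$, and let $\qbf(X)\in\simplex$ be the conditional law of the label.
For a measurable forecaster $\qhat:\Xcal\to\simplex$, the full risk and the downstream error are
\[
  \Lbb[\qhat]=\Ebb\,L(\qbf(X),\qhat(X)),
  \qquad
  \Err[\qhat]=\bigl(\Ebb\,\nc{\qbf(X)-\qhat(X)}^2\bigr)^{1/2}\le2.
\]

\begin{definition}[Misspecified rate function]
For a loss $\ellbf$ and $\delta>0$, let
\[
  \Phi_{\ellbf}(\delta)=\sup\bigl\{\Err[\qhat] : \Lbb[\qhat]\le\Lbb[\qstar],\ \Err[\qstar]\le\delta\bigr\},
\]
where the supremum runs over all input spaces, data distributions, and forecasters $\qhat,\qstar$.
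\end{definition}

If a model contains a forecaster with error at most $\delta$, then every risk minimizer over that model has error at most $\Phi_{\ellbf}(\delta)$.
The models $\{\qhat,\qstar\}$ show that no smaller number has this property.
For a bounded proper loss, the condition $\Lbb[\qhat]\le\Lbb[\qstar]$ is equivalent to
\begin{equation}\label{eq:compare}
  \Ebb\,R(\qbf(X),\qhat(X))\le\Ebb\,R(\qbf(X),\qstar(X)).
\end{equation}
A surrogate regret bound estimates the left-hand side from below.
We now also need to estimate the right-hand side from above, and the two requirements compete.

\section{Misspecified bounds: Necessity of uniform convexity}\label{sec:modulus}
We first ask how much misspecification a given family of tasks can tolerate.
Let $\omega_\Ccal(r)$ be the supremum of $\omega_f(r)$, computed in $\nc{\cdot}$, over all continuous convex $f:\simplex\to[0,1]$.

\begin{theorem}[Tolerable misspecification]\label{thm:modulus}
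Let $\delta\in(0,1]$ and $r>0$.
\begin{enumerate}
  \item If $\delta<r\,\omega_\Ccal(r)$, then some bounded proper loss satisfies $\Phi_{\ellbf}(\delta)\le5r$.
  \item If some loss satisfies $\Phi_{\ellbf}(\delta)<r$, then $\delta^2\le8\,\omega_\Ccal(4r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d$ be the diameter of $\simplex$ in $\nc{\cdot}$.
For the first assertion we may assume $r\le d$.
Choose $f$ with $\delta\le r\omega_f(r)$, and consider its Lipschitz envelope
\[
  g(\qbf)=\min_{\pibf\in\simplex}\Bigl\{f(\pibf)+\frac1r\nc{\qbf-\pibf}\Bigr\}\qquad(\qbf\in\Rbb^N).
\]
This function is convex and $(1/r)$-Lipschitz in $\nc{\cdot}$.
Let $\ellbf$ be generated by $g$, using the subgradient of least $2$-norm.
Then $R(\qbf,\qhat)\le2\nc{\qbf-\qhat}/r$.

Let $\pibf,\widehat\pibf$ be minimizers for $\qbf,\qhat\in\simplex$.
Since $0\le g\le f\le1$ on $\simplex$, they lie within distance $r$ of $\qbf$ and $\qhat$, respectively.
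Using their midpoint in the definition of $g((\qbf+\qhat)/2)$ gives $J_g(\qbf,\qhat)\ge J_f(\pibf,\widehat\pibf)$.
By \eqref{eq:growth} and \eqref{eq:bregman}, the number $s=\nc{\pibf-\widehat\pibf}$ satisfies either $s<r$ or $R(\qbf,\qhat)\ge2(s/2r)^2\omega_f(r)$.
Therefore
\[
  \nc{\qbf-\qhat}\le3r+2r\sqrt{\frac{R(\qbf,\qhat)}{2\omega_f(r)}}.
\]
If $\Err[\qstar]\le\delta$, the right-hand side of \eqref{eq:compare} is at most $2\delta/r\le2\omega_f(r)$.
Minkowski's inequality yields $\Err[\qhat]\le5r$.

For the second assertion we may assume $2r\le d$.
Take any $y\in[N]$ and $\gbf,\gbf',\qbf,\hbf\in\simplex$ with $\nc{\qbf-\hbf}\ge2r$.
Consider two inputs with probabilities $\vartheta=\delta^2/4$ and $1-\vartheta$.
Let the truth, $\qstar$, and $\qhat$ be $(\ebf_y,\gbf,\gbf')$ at the first input and $(\qbf,\qbf,\hbf)$ at the second.
Then $\Err[\qstar]\le\delta$ and $\Err[\qhat]\ge r$, so the hypothesis forces
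\[
  \vartheta\ell_y(\gbf')+(1-\vartheta)L(\qbf,\hbf)>\vartheta\ell_y(\gbf)+(1-\vartheta)L(\qbf,\qbf).
\]
The right-hand side is finite, and hence $\ellbf$ is finite-valued.
The same inequality shows that $A=\sup_{y,\gbf,\gbf'}(\ell_y(\gbf)-\ell_y(\gbf'))$ is finite and positive, and that
\[
  L(\qbf,\hbf)\ge\underline L(\qbf)+\vartheta A\qquad\text{whenever }\nc{\qbf-\hbf}\ge2r.
\]
After subtracting a constant from each $\ell_y$, we may assume that $\ellbf$ takes values in $[0,A]^N$.
Then $f=1-\underline L/A$ is continuous and convex with values in $[0,1]$.
If $\nc{\qbf-\qbf'}\ge4r$, every $\hbf$ is at distance at least $2r$ from $\qbf$ or from $\qbf'$, so
\[
  L\Bigl(\frac{\qbf+\qbf'}2,\hbf\Bigr)\ge\frac{\underline L(\qbf)+\underline L(\qbf')}2+\frac{\vartheta A}2.
\]
Taking the infimum over $\hbf$ gives $J_f(\qbf,\qbf')\ge\vartheta/2=\delta^2/8$.
\end{proof}

\paragraph{Comparison: surrogate regret bounds.}
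In \cite{BT}, accuracy $r$ is guaranteed by a surrogate regret of order $\omega_f(r)$.
Theorem~\ref{thm:modulus} asks for a misspecification of order $r\,\omega_f(r)$.
For $f(\qbf)=1+\sum_yq_y\ln q_y/\ln N$, Pinsker's inequality gives $\omega_f(r)\ge r^2/(8\ln N)$, and we arrive at the rate $(\delta\ln N)^{1/3}$.
The next section shows that the additional factor $r$ is unavoidable.

\section{The optimal order under misspecification}\label{sec:order}
We now state the first main result.

\begin{theorem}[Optimal rate for general tasks]\label{thm:main}
Let $N\ge2$, $M\in\Nbb$, $\delta\in(0,1]$, and
\[
  r_\ast=\min\Bigl\{1,\ (\delta\ln N)^{1/3},\ \bigl(\delta^2\ln N\ln(2M)\bigr)^{1/4}\Bigr\}.
\]
\begin{enumerate}
  \item For every $\Ccal\subseteq[-1,1]^N$ with $|\Ccal|\le M$, there is a bounded continuous proper loss with $\Phi_{\ellbf}(\delta)\le6r_\ast$.
  \item If $N,M\ge(16/\delta)^7$, there is $\Ccal\subseteq\{-1,0,1\}^N$ with $|\Ccal|\le M$ such that every loss has $\Phi_{\ellbf}(\delta)\ge r_\ast/45$. This holds already with a single input.
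\end{enumerate}
\end{theorem}

The second assertion assumes neither properness nor continuity nor boundedness.
It excludes every bound of the form $C\delta^a(\ln N)^{C}$ with $a>1/3$ that would hold for all families of tasks.
If $M$ is polynomial in $N$, the optimal rate is $\min\{1,\sqrt{\delta\ln N}\}$.
The cube root takes over when $\ln M$ reaches the order of $\delta^{-2/3}(\ln N)^{1/3}$.
Infinite families obey the cube-root upper bound as well, by Theorem~\ref{thm:modulus}.

\subsection{Gibbs losses}
List the elements of $\Ccal\cup(-\Ccal)$ as $\cbf^1,\dots,\cbf^{2M}$, with repetitions if necessary.
Given $r>0$, put $\lambda=(\ln N)/r$ and $\tau=\ln N/\ln(2M)$.
For $\wbf\in\triangle^{2M}$, define
\[
  \thetabf^\wbf=\lambda\sum_iw_i\cbf^i,\qquad
  \pi^\wbf_y=\frac{\exp(\theta^\wbf_y)}{\sum_{y'}\exp(\theta^\wbf_{y'})},\qquad
  G(\wbf)=\sum_iw_i\ln(2Mw_i)\in[0,\ln(2M)].
\]
For $\qbf\in\simplex$, let $\wbf(\qbf)$ be the minimizer of the strictly convex function
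\[
  V_\qbf(\wbf)=-\sum_yq_y\ln\pi^\wbf_y+\tau G(\wbf).
\]
The \emph{Gibbs loss} at scale $r$ is
\[
  \ell^r_y(\qhat)=-\ln\pi^{\wbf(\qhat)}_y+\tau G(\wbf(\qhat)).
\]
It is bounded, and it is continuous because the minimizer is unique.
It is proper because $L(\qbf,\qhat)=V_\qbf(\wbf(\qhat))$.

The fit $\pibf^{\wbf(\qbf)}$ is a regularized maximum entropy estimate \cite{Dudik}, the term $\tau G$ is Nesterov's entropic smoothing \cite{Nesterov}, and scoring a forecast by its best response is properization \cite{Brehmer}.
Infimal convolutions of entropies were used in \cite{Cao} to obtain linear surrogate regret bounds for one discrete target loss.

\begin{lemma}\label{lem:gibbs}
For $\qbf,\qhat\in\simplex$ and $\rho=\nc{\qbf-\qhat}$, the Gibbs loss satisfies
\[
  \rho\le4r+\sqrt{2R(\qbf,\qhat)}
  \qquad\text{and}\qquad
  R(\qbf,\qhat)\le\min\Bigl\{\frac{2\rho\ln N}r,\ \frac{\rho^2\ln N\ln(2M)}{r^2}\Bigr\}.
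\]
\end{lemma}

\begin{proof}
Write $\wbf=\wbf(\qbf)$.
First-order optimality shows that $w_i$ is proportional to $\exp(\lambda\inpr{\qbf-\pibf^\wbf}{\cbf^i}/\tau)$.
Hence, for every $\wbf'\in\triangle^{2M}$,
\begin{equation}\label{eq:foc}
  \inpr{\pibf^\wbf-\qbf}{\thetabf^{\wbf'}-\thetabf^\wbf}+\tau G(\wbf')-\tau G(\wbf)=\tau\KL(\wbf'\|\wbf)\ge0.
\end{equation}
We have $\inpr{\qbf-\pibf^\wbf}{\thetabf^\wbf}=\sum_y(q_y-\pi^\wbf_y)\ln\pi^\wbf_y\le\ln N$.
Taking $\wbf'=\ebf_i$ in \eqref{eq:foc} therefore gives $\lambda\inpr{\qbf-\pibf^\wbf}{\cbf^i}\le2\ln N$ for each $i$, that is,
\begin{equation}\label{eq:fit}
  \nc{\qbf-\pibf^{\wbf(\qbf)}}\le2r.
\end{equation}
Next take $\wbf'=\wbf(\qhat)$.
By \eqref{eq:foc} and Pinsker's inequality,
\[
  R(\qbf,\qhat)=\KL(\pibf^\wbf\|\pibf^{\wbf'})+\tau\KL(\wbf'\|\wbf)
  \ge\frac12\nc{\pibf^\wbf-\pibf^{\wbf'}}^2+\frac\tau2\|\wbf-\wbf'\|_1^2.
\]
Together with \eqref{eq:fit} for $\qbf$ and $\qhat$, this proves the first inequality.
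For the second, put $s=\|\wbf-\wbf'\|_1$.
The last display and \eqref{eq:sym} yield
\[
  \tau s^2\le R(\qbf,\qhat)+R(\qhat,\qbf)=\inpr{\qbf-\qhat}{\thetabf^\wbf-\thetabf^{\wbf'}}\le\lambda s\rho.
\]
Thus $s\le\min\{2,\lambda\rho/\tau\}$, and $R(\qbf,\qhat)\le\lambda s\rho$ gives the claim.
\end{proof}

\subsection{Forecasts that tie under every loss}
The only property of a loss used in our main lower bounds is that its risk is linear in the truth.

\begin{lemma}[Universal ties]\label{lem:tie}
Let $(\qbf,\qhat,\qstar)$ be a finitely supported random element of $(\simplex)^3$ such that
\begin{equation}\label{eq:tie}
  \Ebb\bigl[\qbf\,\mathbf 1_{\{\qhat=\hbf\}}\bigr]=\Ebb\bigl[\qbf\,\mathbf 1_{\{\qstar=\hbf\}}\bigr]\qquad\text{for all }\hbf\in\simplex.
\end{equation}
If $\nc{\qbf-\qstar}\le\delta$ and $\nc{\qbf-\qhat}\ge\varepsilon$ almost surely, then $\Phi_{\ellbf}(\delta)\ge\varepsilon$ for every loss.
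\end{lemma}

\begin{proof}
Pair \eqref{eq:tie} with $\ellbf(\hbf)$ and sum over $\hbf$ to get $\Ebb L(\qbf,\qhat)=\Ebb L(\qbf,\qstar)$.
Whether this value is finite or infinite, some realization has $L(\qbf,\qhat)\le L(\qbf,\qstar)$.
Use that realization with a single input.
\end{proof}

To fit a tie into few labels, we need a small set of sign vectors whose convex hull contains a large cube.
The following lemma is an application of the fourth moment method \cite{Berger}, and is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:code}
Let $k,b,T\in\Nbb$ with $T\le kb$.
There are a set $\Kcal\subseteq\{-1,1\}^T$ with $|\Kcal|\le(2k)^42^b$ and a probability measure $\mu$ on $\Kcal$ such that $\mu$ is invariant under $\xibf\mapsto-\xibf$, $\Ebb_\mu\,\xibf\xibf^\top$ is the identity, and the convex hull of $\Kcal$ contains $(3k)^{-1/2}[-1,1]^T$.
\end{lemma}

\subsection{The lower bound}
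In the construction below, forecasts encode matrices, and a task examines one row.
Two competing forecasts differ greatly in one row and slightly in one column.
The truth agrees with one of them on that row, so the tasks strongly prefer it.
Yet the slight discrepancies along the column add up to cancel this advantage, on average, under every loss.

\begin{proposition}\label{prop:construction}
Let $S,m,k,b\in\Nbb$ satisfy $T:=2Sm^2\le kb$, and let $N\ge1+2S(2k)^42^b$.
There is $\Ccal\subseteq\{-1,0,1\}^N$ with $|\Ccal|\le T4^S$ such that every loss satisfies
\[
  \Phi_{\ellbf}(\delta)\ge\tfrac15\min\{Sm\delta,\ k^{-1/2}\}\qquad\text{for all }\delta>0.
\]
\end{proposition}

\begin{proof}
Take $\Kcal$ and $\mu$ from Lemma~\ref{lem:code}, and put $\gamma=\min\{m\delta/5,\ 1/(10S\sqrt k)\}$.

\emph{Step 1: labels and tasks.}
We use a label $0$ and the labels $(\xibf,j,\zeta)\in\Kcal\times[S]\times\{1,\iu\}$, where $\iu$ is the imaginary unit.
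Define a real-linear map $F:\Rbb^N\to\mathbb C^{T\times S}$ as follows.
It sends the basis vector of $(\xibf,j,\zeta)$ to the matrix whose $j$-th column is $\zeta\xibf$ and whose other columns vanish.
It sends the basis vectors of $0$ and of all unused labels to zero.
The norm
\[
  \|W\|_\star=\max_{u\in[T]}\sum_{j\in[S]}\bigl(|\Re W_{uj}|+|\Im W_{uj}|\bigr)
\]
is the maximum of $T4^S$ real-linear functionals, one for each row and each choice of $2S$ signs.
Let $\Ccal$ consist of their compositions with $F$.
Then $\Ccal\subseteq\{-1,0,1\}^N$ and $\nc\vbf=\|F(\vbf)\|_\star$.

\emph{Step 2: forecasts.}
Let $\Zcal$ be the finite set of $T\times S$ matrices whose entries are $2m$-th roots of unity.
Let $Z\in\Zcal$ have columns $Z_{\cdot j}$.
Since $4S\gamma\le(3k)^{-1/2}$, for each $(j,\zeta)$ the vector $4S\gamma\Re(\bar\zeta Z_{\cdot j})$ is the mean of some distribution on $\Kcal$.
Place that distribution on the labels $(\cdot,j,\zeta)$ with total weight $1/(4S)$, and give weight $1/2$ to the label $0$.
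This defines $\hbf^Z\in\simplex$ with $F(\hbf^Z)=\gamma Z$.

\emph{Step 3: moves and a circulation.}
Fix a map $t\mapsto j(t)$ from $[T]$ to $[S]$ that takes each value $2m^2$ times.
A \emph{move} is a triple $e=(Z,t,\sigma)\in\Zcal\times[T]\times\{-1,1\}$.
It leads from $Z$ to the matrix $Z'$ obtained by multiplying row $t$ by $-1$ and the remaining entries of column $j(t)$ by $\exp(\sigma\pi\iu/m)$.
Its reversal $\bar e=(Z',t,-\sigma)$ leads back to $Z$.

Let $n_{uj}$ be the number of $t\ne u$ with $j(t)=j$.
Since $n_{uj}\ge m^2$ and $\sin(\pi/2m)\ge1/m$,
\[
  a_{uj}:=\frac1{n_{uj}\sin^2(\pi/2m)}\in(0,1].
\]
For a move $e=(Z,t,\sigma)$, define the matrix $C^e$ by
\[
  C^e_{uj}=\begin{cases}(Z'-Z)_{uj}&\text{if }u=t,\\ -a_{uj}(Z'-Z)_{uj}&\text{if }u\ne t.\end{cases}
\]
Clearly $C^{\bar e}=-C^e$.
Summing over all moves starting at $Z$, we find
\begin{equation}\label{eq:circulation}
  \sum_{t,\sigma}C^{(Z,t,\sigma)}_{uj}=-4Z_{uj}-a_{uj}n_{uj}\Bigl(2\cos\frac\pi m-2\Bigr)Z_{uj}=0.
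\end{equation}

\emph{Step 4: truths.}
For $W\in\mathbb C^{T\times S}$, define $\Lambda(W)\in\Rbb^N$ by
\[
  \Lambda(W)_{(\xibf,j,\zeta)}=2\mu(\xibf)\max\bigl\{0,\inpr{\Re(\bar\zeta W_{\cdot j})}\xibf\bigr\}.
\]
Its unused components are zero, and its component at $0$ is chosen so that all components sum to zero.
For $\vbf\in\Rbb^T$, the properties of $\mu$ give
\[
  2\,\Ebb_\mu\bigl[\max\{0,\inpr\vbf\xibf\}\,\xibf\bigr]=\vbf,
  \qquad
  2\,\Ebb_\mu\max\{0,\inpr\vbf\xibf\}=\Ebb_\mu|\inpr\vbf\xibf|\le\|\vbf\|_2.
\]
Consequently, $F(\Lambda(W))=W$ and $|\Lambda(W)_0|\le\sqrt2\sum_j\|W_{\cdot j}\|_2$.
Moreover, $W\mapsto\Lambda(W)-\Lambda(-W)$ is real-linear.
For a move $e$ from $Z$ to $Z'$, set
\[
  \qbf^e=\tfrac12(\hbf^Z+\hbf^{Z'})+\Lambda\bigl(-\tfrac\gamma2C^e\bigr).
\]
The entries of $C^e$ have modulus $2$ in row $t$, have modulus at most $\pi/m$ in the rest of column $j(t)$, and vanish elsewhere.
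Hence the mass removed from the label $0$ is at most
\[
  \frac\gamma{\sqrt2}\Bigl(2S+\frac{\pi\sqrt T}m\Bigr)=\gamma\bigl(\sqrt2S+\pi\sqrt S\bigr)\le5\gamma S\le\frac12,
\]
and so $\qbf^e\in\simplex$.

\emph{Step 5: the tie.}
Draw a move $e$ uniformly at random, and let $(\qbf,\qhat,\qstar)=(\qbf^e,\hbf^{Z'},\hbf^Z)$.
The moves ending at a given $Z$ are the reversals of those starting at $Z$.
The difference $\qbf^e-\qbf^{\bar e}=\Lambda(-\frac\gamma2C^e)-\Lambda(\frac\gamma2C^e)$ is real-linear in $C^e$.
By \eqref{eq:circulation}, its sum over the moves starting at $Z$ vanishes.
This proves \eqref{eq:tie}.

Finally, $F(\qbf^e-\hbf^Z)=\frac\gamma2(Z'-Z-C^e)$.
Row $t$ of this matrix vanishes, and every other row has at most one nonzero entry, of modulus at most $\gamma\pi/m$.
It also follows that row $t$ of $F(\qbf^e-\hbf^{Z'})$ equals row $t$ of $2\gamma Z$.
Thus
\begin{equation}\label{eq:nearfar}
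  \nc{\qbf^e-\hbf^Z}\le\frac{\sqrt2\pi\gamma}m\le\frac{5\gamma}m\le\delta,
  \qquad
  \nc{\qbf^e-\hbf^{Z'}}\ge2\gamma S.
\end{equation}
Since $2\gamma S\ge\frac15\min\{Sm\delta,k^{-1/2}\}$, Lemma~\ref{lem:tie} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is trivial if $r_\ast=1$.
Otherwise use the Gibbs loss at scale $r_\ast$.
If $\Err[\qstar]\le\delta$, Lemma~\ref{lem:gibbs} bounds the right-hand side of \eqref{eq:compare} by
\[
  \min\Bigl\{\frac{2\delta\ln N}{r_\ast},\ \frac{\delta^2\ln N\ln(2M)}{r_\ast^2}\Bigr\}\le2r_\ast^2.
\]
The same lemma and Minkowski's inequality give $\Err[\qhat]\le4r_\ast+2r_\ast$.

For the second assertion, put
\[
  b=\lfloor\tfrac14\log_2N\rfloor,\qquad S_0=\lfloor\tfrac14\log_2M\rfloor,\qquad
  r=\min\bigl\{1,(\delta b)^{1/3},(\delta^2bS_0)^{1/4}\bigr\}.
\]
Since $N,M\ge2^{28}$, we have $b\ge\frac18\ln N$ and $S_0\ge\frac18\ln(2M)$.
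Hence $r\ge r_\ast/3$, and also $r\ge\sqrt\delta$.
With $\varrho=r/\delta\ge1$, choose
\[
  S=\min\{S_0,\lceil\varrho\rceil\},\qquad m=\lceil\varrho/S\rceil,\qquad k=\lceil8/r^2\rceil\le9/r^2.
\]
As $S\le2\varrho$, we have $\varrho\le Sm\le2\varrho$.
By the definition of $r$,
\[
  T=2Sm^2\le\frac{8\varrho^2}S\le8\max\Bigl\{\frac{\varrho^2}{S_0},\varrho\Bigr\}\le\frac{8b}{r^2}\le kb.
\]
Furthermore, $S\le2/\delta$, $k\le9/\delta$, and $T\le8/\delta^2$, so that
\[
  1+2S(2k)^42^b\le(16/\delta)^5N^{1/4}\le N,
  \qquad
  T4^S\le8\delta^{-2}M^{1/2}\le M.
\]
Proposition~\ref{prop:construction} applies and gives $\Phi_{\ellbf}(\delta)\ge\frac15\min\{r,r/3\}\ge r_\ast/45$.
\end{proof}

\begin{remark}[Knowing $\delta$ is not essential]
Let $r_j=2^{-j}$, and consider the bounded proper loss $\sum_{j\ge1}j^{-2}r_j\ellbf^{r_j}$.
For $\rho=\nc{\qbf-\qhat}>0$, apply the first inequality of Lemma~\ref{lem:gibbs} to the term with $r_j\le\rho/8<2r_j$, and the second to all terms.
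This gives
\[
  \frac{\rho^3}{\ln^2(16/\rho)}\lesssim R(\qbf,\qhat)\lesssim\rho\ln N.
\]
Hence a single loss attains the cube root for all $\delta$, up to a logarithmic factor in $1/\delta$.
The weights $j^{-2}r_j^2$ do the same for the square root.
\end{remark}

\begin{remark}[Knowing the model does not remove the cube root]
For large $M$ and $\delta\le1/196$, the proof uses $m=1$ and $S\ge14$.
Let the model consist of the $\hbf^Z$ with $Z$ reachable by moves from the all-ones matrix.
For $\mathbf s\in\{-1,1\}^T$, applying the moves with $s_t=-1$ multiplies each entry $(u,j)$ with $j\ne j(u)$ by $s_u\prod_{t:j(t)=j}s_t$.
If $s_u\ne s_{u'}$, one of the rows $u,u'$ changes in at least $(S-2)/2$ entries.
If all $s_t=-1$, every row changes in at least $S-1$ entries.
Distinct members of the model are therefore at distance at least $\gamma(S-2)$.

Step 5 applies to this model without change.
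So, for every loss, there is a move $e$ from some $Z$ such that the risk under $\qbf^e$ has a minimizer in the model other than $\hbf^Z$.
By \eqref{eq:nearfar}, its error is at least $\gamma(S-7)\ge\gamma S$.
Thus one fixed model defeats all losses, at the cost of a factor $2$.
\end{remark}

\paragraph{Comparison: minimum distance estimation.}
With a single input and a finite model, the estimator of Yatracos \cite{Yatracos}, run with the cost vectors in $\Ccal$, has error at most $3\delta$ plus a vanishing sampling error.
It minimizes a maximum of empirical discrepancies.
The barrier of Theorem~\ref{thm:main} is therefore specific to minimizing the average of one loss.

\section{Examples}\label{sec:examples}
Particular families of tasks can admit better orders.
We now let $\nc\cdot=\|\cdot\|_p$ with $p\in(1,\infty]$, and put
\[
  \alpha=3-\frac2p,\qquad\beta=\Bigl|\frac1p-\frac12\Bigr|,\qquad\theta=\min\Bigl\{\frac\alpha2,\frac2\alpha\Bigr\}.
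\]
For $s\in\{0,1/N\}$, consider the loss generated by
\[
  f_s(\qbf)=\frac1{\alpha(\alpha-1)}\sum_y(q_y+s)^\alpha.
\]
For $s=0$ it is the \emph{Tsallis loss}, whose regret is the density power divergence \cite{Basu} up to a constant factor.
For $s=1/N$ we call it the \emph{shifted} Tsallis loss.

\begin{theorem}[Optimal rate in the $p$-norm]\label{thm:pnorm}
Let $N\ge3$, $p\in(1,\infty]$, $\delta\in(0,1]$, and $C_p=4\max\{1,(\alpha-1)^{-1/2}\}$.
Every loss satisfies
\[
  \Phi_{\ellbf}(\delta)\ge\tfrac1{13}\min\{N^\beta\delta,\ \delta^\theta\}.
\]
The shifted Tsallis loss satisfies $\Phi_{\ellbf}(\delta)\le C_p\min\{N^\beta\delta,\delta^\theta\}$, and the Tsallis loss satisfies $\Phi_{\ellbf}(\delta)\le C_p\delta^\theta$.
\end{theorem}

Neither loss depends on $\delta$.
The upper bounds come from the following two-sided estimate, proved in Appendix~\ref{sec:proofs}.
Sharp lower bounds for Tsallis regrets in terms of the $1$-norm were obtained in \cite{Beretta}.

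\begin{lemma}\label{lem:tsallis}
Let $R$ be the regret of the loss generated by $f_s$ at $(\qbf,\qhat)$, and let $\rho=\|\qbf-\qhat\|_p$.
\begin{enumerate}
  \item If $p\le2$, then $\rho^2/4\le R\le\rho^\alpha/(\alpha-1)$. For $s=1/N$, also $R\le N^{2\beta}\rho^2/2$.
  \item If $p\ge2$, then $\rho^\alpha/12\le R\le\rho^2$. For $s=1/N$, also $R\ge N^{-2\beta}\rho^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pnorm}]
Suppose that \eqref{eq:compare} holds and $\Err[\qstar]\le\delta$, and write $\varepsilon=\Err[\qhat]$.
Lemma~\ref{lem:tsallis} and Jensen's inequality give $\varepsilon^2/4\le\delta^\alpha/(\alpha-1)$ if $p\le2$, and $\varepsilon^\alpha/12\le\delta^2$ if $p\ge2$.
For $s=1/N$, they also give $\varepsilon^2\le2N^{2\beta}\delta^2$ in both cases.
This proves the upper bounds.

For the lower bound, we construct two calibrated forecasts with the same law.
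Let $T\in\Nbb$ with $3T\le N$, and let $0<a\le1/(3T)$.
In the plane $\{\vbf\in\Rbb^3:v_1+v_2+v_3=0\}$, consider the standard tangential random walk.
It starts at $Y_0=0$, and $Y_t-Y_{t-1}$ is a vector of length $a/\sqrt T$ orthogonal to $Y_{t-1}$, multiplied by an independent uniform sign.
The first direction is fixed arbitrarily.
This is a finitely supported martingale with $\|Y_t\|_2=a\sqrt{t/T}$.
Take independent copies $Y^1,\dots,Y^T$ and form three vectors in $\Rbb^{3T}$:
\[
  (Y^1_1,\dots,Y^{T-1}_{T-1},Y^T_T),\qquad
  (Y^1_1,\dots,Y^{T-1}_{T-1},0),\qquad
  (0,Y^2_1,\dots,Y^T_{T-1}).
\]
Apply one uniformly random cyclic shift of the $T$ blocks to all three, add $1/(3T)$ to every coordinate, and pad with zeros.
Call the results $\qbf,\hbf,\hbf'\in\simplex$.

The martingale property gives $\Ebb[\qbf\mid\hbf]=\hbf$ and $\Ebb[\qbf\mid\hbf']=\hbf'$.
Owing to the cyclic shift, $\hbf$ and $\hbf'$ have the same law.
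Hence \eqref{eq:tie} holds for $(\qhat,\qstar)=(\hbf,\hbf')$ and for $(\qhat,\qstar)=(\hbf',\hbf)$.
Moreover, $\|\qbf-\hbf\|_p$ is within a factor $\sqrt3$ of $a$, and $\|\qbf-\hbf'\|_p$ is within a factor $\sqrt3$ of $aT^{1/p-1/2}$.
Choose
\begin{align*}
  T&=\lfloor\min\{N/3,\delta^{-1}\}\rfloor,& a&=\delta/3,& \qstar&=\hbf&&\text{if }p\le2,\\
  T&=\lfloor\min\{N/3,\delta^{-1/(1+\beta)}\}\rfloor,& a&=\delta T^\beta/3,& \qstar&=\hbf'&&\text{if }p>2.
\end{align*}
In both cases $a\le1/(3T)$, $\|\qbf-\qstar\|_p\le\delta$, and the other forecast is at distance at least $\delta T^\beta/(3\sqrt3)$ from $\qbf$.
We have $\theta=1-\beta$ in the first case and $\theta=1/(1+\beta)$ in the second.
Therefore $\delta T^\beta\ge6^{-1/2}\min\{N^\beta\delta,\delta^\theta\}$.
Since $3\sqrt{18}\le13$, Lemma~\ref{lem:tie} completes the proof.
\end{proof}

\paragraph{Strongly proper losses.}
For $p>2$, the Tsallis loss can be taken with values in $[0,1]^N$.
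It is strictly proper but not strongly proper: its regret between $(1-t,t,0,\dots)$ and $(1-t,0,t,\dots)$ is of order $t^\alpha$.
The next proposition, proved in Appendix~\ref{sec:proofs}, shows that uniform strong properness must be given up to reach the optimal order.

\begin{proposition}\label{prop:strong}
Let $p\in(2,\infty]$, $\delta\in(0,1]$, and $N\ge4\delta^{-p^\ast}$.
Every $\kappa$-strongly proper loss with values in $[0,1]^N$ satisfies $\Phi_{\ellbf}(\delta)\ge\frac1{10}\sqrt\kappa\,\delta^{p^\ast/2}$.
\end{proposition}

Indeed, $p^\ast/2<2/\alpha$ for every $p>2$.

\paragraph{Cubic loss.}
The $\infty$-norm corresponds to all cost-sensitive one-versus-rest decisions.
Here $\alpha=3$, and the optimal order $2/3$ is attained by
\[
  \ell_y(\qbf)=\frac16-\frac12q_y^2+\frac13\sum_{y'}q_{y'}^3.
\]
The Brier score has order exactly $1/2$, by Proposition~\ref{prop:strong} and the inequalities
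$\|\qbf-\qhat\|_\infty^2\le\|\qbf-\qhat\|_2^2\le2\|\qbf-\qhat\|_\infty$.

\paragraph{Log loss.}
The proof of Theorem~\ref{thm:modulus} shows that a loss is bounded as soon as $\Phi_{\ellbf}(\delta)$ is less than half the diameter of $\simplex$ for one $\delta\in(0,1]$.
So the log loss gives no vanishing guarantee.
Shifting repairs it in the $1$-norm.
For the generator $\sum_y(q_y+1/N)\ln(q_y+1/N)$, Pinsker's inequality and \eqref{eq:sym} give $\rho^2/4\le R\le\rho\ln(N+1)$ with $\rho=\|\qbf-\qhat\|_1$.
Hence $\Phi_{\ellbf}(\delta)\le2\sqrt{\delta\ln(N+1)}$.
The lower bound of Theorem~\ref{thm:pnorm} and its proof remain valid for $p=1$, so the order is $1/2$ up to the logarithm.
The family of all bounded tasks thus has a better order than some of its subfamilies, because it also makes the hypothesis on $\qstar$ stronger.

\section{Conclusion}
We determined how much of the downstream accuracy of a model can be recovered by minimizing one loss.
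The worst-case order is $1/3$ for arbitrary families of tasks and $1/2$ for polynomially many cost vectors.
For the $p$-norm it is $\min\{\alpha/2,2/\alpha\}$ with $\alpha=3-2/p$.
In each case a proper loss is optimal among all losses.

Two questions remain.
For an individual family of tasks, Theorem~\ref{thm:modulus} locates the tolerable misspecification only between $r\,\omega_\Ccal(r)$ and $\sqrt{\omega_\Ccal(r)}$, up to constants.
Both ends occur, for the family of Theorem~\ref{thm:main} and for the $2$-norm, so a finer invariant is needed.
Also, our results concern the full risk.
The losses above are bounded, so that standard uniform convergence applies to them, but we have not determined the optimal joint dependence on $\delta$ and the sample size.

\appendix
\section{Deferred proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
All the properties survive deleting coordinates, so we may assume $T=kb$.
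Take a field of characteristic $2$ whose size lies in $[k,2k]$.
Evaluate a uniformly random polynomial of degree at most $3$ at $k$ distinct points, and keep one bit of each value.
This gives a vector $\etabf\in\{-1,1\}^k$ of $4$-wise independent uniform signs, which takes at most $(2k)^4$ values.
For $\vbf\in\Rbb^k$, we have $\Ebb\inpr\vbf\etabf^2=\|\vbf\|_2^2$ and $\Ebb\inpr\vbf\etabf^4\le3\|\vbf\|_2^4$.
H\"older's inequality then yields
\[
  \Ebb|\inpr\vbf\etabf|\ge\frac{\|\vbf\|_2}{\sqrt3}\ge\frac{\|\vbf\|_1}{\sqrt{3k}}.
\]
Let $\mu$ be the law of $(\sigma_1\etabf,\dots,\sigma_b\etabf)$, where the $\sigma_i$ are further independent uniform signs, and let $\Kcal$ be its support.
The size bound, the symmetry, and the covariance are immediate.
For $\vbf=(\vbf^1,\dots,\vbf^b)\in(\Rbb^k)^b$,
\[
  \max_{\xibf\in\Kcal}\inpr\vbf\xibf\ge\Ebb\sum_{i\in[b]}|\inpr{\vbf^i}\etabf|\ge\frac{\|\vbf\|_1}{\sqrt{3k}}.
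\]
The right-hand side is the support function of $(3k)^{-1/2}[-1,1]^T$, which proves the inclusion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tsallis}]
Put $\vbf=\qbf-\qhat$ and $z_y(t)=(1-t)\widehat q_y+tq_y+s$.
Taylor's formula gives
\[
  R=\int_0^1(1-t)Q(t)\,\mathrm dt,\qquad Q(t)=\sum_{y:v_y\ne0}v_y^2\,z_y(t)^{1-2/p}.
\]
We use $\|\zbf(t)\|_1\le2$, $z_y(t)\ge s$, and $z_y(t)\ge t(1-t)|v_y|$.

Let $p\le2$, so that $p\le\alpha\le2$.
H\"older's inequality gives $\rho^2\le Q(t)\|\zbf(t)\|_1^{2/p-1}\le2Q(t)$, and hence $R\ge\rho^2/4$.
Since $1-2/p=\alpha-2\le0$,
\[
  R\le\|\vbf\|_\alpha^\alpha\int_0^1t^{\alpha-2}(1-t)^{\alpha-1}\,\mathrm dt\le\frac{\rho^\alpha}{\alpha-1}.
\]
For $s=1/N$, we also have $Q(t)\le N^{2\beta}\|\vbf\|_2^2\le N^{2\beta}\rho^2$.

Let $p\ge2$, so that $2\le\alpha\le\min\{p,3\}$.
H\"older's inequality gives $Q(t)\le\rho^2\|\zbf(t)\|_1^{1-2/p}\le2\rho^2$, and hence $R\le\rho^2$.
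Since $0\le\alpha-2\le1$,
\[
  R\ge\|\vbf\|_\alpha^\alpha\int_0^1t(1-t)^2\,\mathrm dt\ge\frac{\rho^\alpha}{12}.
\]
For $s=1/N$, we also have $Q(t)\ge N^{-2\beta}\|\vbf\|_2^2\ge N^{-2\beta}\rho^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Note that $\kappa\le R(\ebf_1,\ebf_2)\le1$.
Let $k$ be the smallest even integer with $k\ge\delta^{-p^\ast}$.
Then $k\le2\delta^{-p^\ast}$ and $k+2\le N$.
Put $n=\lceil\sqrt{8k/\kappa}\,\rceil\le5\kappa^{-1/2}\delta^{-p^\ast/2}$, and define
\[
  \qbf^i=\Bigl(\frac i{2n},\ \frac{n-i}{2n},\ \underbrace{\frac1{2k},\dots,\frac1{2k}}_{k},\ 0,\dots,0\Bigr)\qquad(0\le i\le n).
\]
By \eqref{eq:sym} and telescoping,
\[
  \sum_{i=0}^{n-1}R(\qbf^i,\qbf^{i+1})\le\frac1{2n}\inpr{\ebf_1-\ebf_2}{\ellbf(\qbf^0)-\ellbf(\qbf^n)}\le\frac1n.
\]
Hence $R(\qbf^i,\qbf^{i+1})\le n^{-2}\le\kappa/(8k)$ for some $i$.
Obtain $\qstar$ from $\qbf^i$ by replacing the $k$ bracketed entries alternately with $1/k$ and $0$.
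Then $\|\qbf^i-\qstar\|_p=\frac12k^{-1/p^\ast}\le\delta$, while strong properness gives $R(\qbf^i,\qstar)\ge\kappa/(8k)$.
Under the truth $\qbf^i$, the forecast $\qbf^{i+1}$ therefore has no larger risk than $\qstar$.
Its error is at least $1/(2n)\ge\frac1{10}\sqrt\kappa\,\delta^{p^\ast/2}$.
\end{proof}

\end{document}
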